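\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\floatname{algorithm}{Recursion}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\title{The Multivariate Normal Integral as a Generalized Euler Transform with the Uniform Ratio $2-\sqrt3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komelj's series for Owen's $T$ function give the bivariate normal integral with an absolute error that decreases uniformly in the parameters, with the worst-case ratio $\frac12$. We extend this to every dimension, lower the ratio to $\theta=2-\sqrt3\approx0.268$, and also bound the relative error. The standard normal measure of any closed convex set in $\R^d$ with interior points is written as a series, or a sum of two series, built from moments of the boundary. This covers every nonzero $d$-variate normal integral. After the term with index $n\ge1$, the absolute truncation error is at most $2\theta^n$ and the relative one is at most $10\sqrt d\,(2n+1)^{(d+7)/2}\theta^n$. Neither bound depends on the limits of integration or on the correlations. The ratio is optimal for these moments: over convex sets in the plane, no formula in the first $n+1$ of them, linear or not, has a smaller uniform ratio. For a positive definite correlation matrix, a simple recursion evaluates the integral with an absolute error of at most $\frac1{12}(2d+1)!!\,\theta^n$ in exact arithmetic. Rounding errors are not analyzed.
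\end{abstract}

\noindent\emph{Keywords:} multivariate normal integral, Owen's $T$ function, Euler transform, Mills' ratio, relative error, recursion.

\section{Introduction}

Denote by $\varphi$ and $\Phi$ the density and the distribution function of the standard normal law, and put $\Pb=1-\Phi$. For a centered normal vector $(X_1,\dots,X_d)$ with unit variances and correlation matrix $\Sigma=(\varrho_{ij})$, the $d$-variate normal integral and its upper counterpart are
\[
\Phi^d_\Sigma(x)=\PP(X_i\le x_i\text{ for all }i),\qquad
L(x,\Sigma)=\PP(X_i\ge x_i\text{ for all }i)=\Phi^d_\Sigma(-x).
\]
Let $\gamma$ be the standard normal measure on $\R^d$, and choose unit vectors $\nu_i$ with $\langle\nu_i,\nu_j\rangle=\varrho_{ij}$. Then $L(x,\Sigma)=\gamma(K)$ for the polyhedron
\begin{equation}\label{poly}
K=\{z\in\R^d:\ \langle\nu_i,z\rangle\ge x_i,\ i=1,\dots,m\}
\end{equation}
with $m=d$. Probabilities of rectangles have the same form with $m=2d$.

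For $d=2$, \citet{Owen1956} reduced the integral to $\Phi$ and the function
\begin{equation}\label{owen}
T(h,r)=\tfrac1{2\pi}\int_0^r\tfrac{e^{-\frac12h^2(1+t^2)}}{1+t^2}\dd t=\int_h^\infty\varphi(u)\left(\Phi(ru)-\tfrac12\right)\mathrm{d}u,
\end{equation}
which is even in $h$ and odd in $r$. Let $r>0$ and $q=\frac12(1+r^2)h^2$, and let $Q$ be the upper regularized gamma function. \citet[Theorem 5]{Komelj2023} proved that
\begin{subequations}
\begin{align}
T(h,r)&=\tfrac r{2\pi(1+r^2)}\sum_{k=0}^\infty\tfrac{(2k)!!}{(2k+1)!!}\,Q(k+1,q)\left(\tfrac{r^2}{1+r^2}\right)^k\label{komA}\\
&=\tfrac12(\Phi(h)+\Phi(rh))-\Phi(h)\Phi(rh)-\tfrac r{2\pi(1+r^2)}\sum_{k=0}^\infty\tfrac{(2k)!!}{(2k+1)!!}\,\tfrac{Q(k+1,q)}{(1+r^2)^k},\label{komB}
\end{align}
\end{subequations}
together with two companion series that contain $1-Q$ and an arctangent. The terms come from a short recursion. If \eqref{komA} is used for $r\le1$ and \eqref{komB} for $r>1$, the remainder is $O(2^{-n})$ for all parameters at once.

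This theorem is limited in three ways. First, it is bivariate. Second, its worst-case ratio is exactly $\frac12$, since for $r=1$ each of the four series turns into Euler's series for $\arctan1$, either at $h=0$ or as $h\to\infty$. Third, only the absolute error is uniformly small. For $r=1$, fixed $n$ and $h\to\infty$, the partial sum of \eqref{komA} is $O(h^{2n}e^{-h^2})$, whereas $T(h,1)=\frac12\Phi(h)\Pb(h)$. The relative error thus tends to $1$, and the other three series do no better.

Other bivariate methods include the series of \citet{Divgi1979}, \citet{Vasicek1998} and \citet{Meyer2013}, the hybrid method of \citet{Patefield2000}, and the quadrature rules of \citet{Genz2004}. Less is known about series for $d>2$. The tetrachoric series \citep{Kendall1941} may diverge \citep{Harris1980}. For $x=0$ there is the hypergeometric series of \citet{Aomoto1977} and \citet{Ribando2006}, which converges absolutely only if an associated matrix is positive definite; \citet{Fitisone2023} decompose a general cone into cones of that kind. \citet{Fayed2014} give an expansion based on Fourier series. Among the other deterministic methods, \citet{Miwa2003} integrate numerically over at most $(d-1)!$ orthoschemes. \citet{Koyama2015} solve a system of $2^d$ differential equations related to the formula of \citet{Plackett1954}, and report that this can be very slow for large means and nearly singular matrices. We know of no published series for general $d$ with a geometric error bound that is uniform in $x$ and $\Sigma$.

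The series of this paper addresses all three limitations. We write $\gamma(K)$ as an integral of Mills' ratio over the boundary of $K$, expand Mills' ratio in a Taylor series, and sum the result by means of a conformal map. For Owen's function, one case of the series before the last step is \eqref{komB}. The ingredients have a history. \citet{Divgi1979} already replaced Mills' ratio by a polynomial to compute the bivariate integral. Summation by substituting a power series is the generalized Euler transform \citep{Perron1923}. The moment identities are those known for truncated normal vectors \citep{Tallis1961,Kan2017}. Our contribution is the choice of the map, the resulting uniform bounds, and the proof that their ratio is optimal.

Section \ref{sec:back} collects known facts, and Section \ref{sec:aux} contains four lemmas. In Section \ref{sec:main}, Theorems \ref{thm:abs} and \ref{thm:rel} and Corollary \ref{cor} give the series and its error bounds, Theorem \ref{thm:opt} proves optimality, and Theorem \ref{thm:owen} treats Owen's function. Sections \ref{sec:rec} and \ref{sec:num} deal with the recursion and with numerical matters.

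Throughout, $\theta=2-\sqrt3$. In short, whenever $\Phi^d_\Sigma(x)>0$, the remainder $R_n$ after the term with index $n\ge1$ satisfies
\[
\abs{R_n}\le2\,\theta^n\quad\text{and}\quad\abs{R_n}\le10\sqrt d\,(2n+1)^{(d+7)/2}\,\theta^n\,\Phi^d_\Sigma(x).
\]
These bounds concern truncation with exact terms, which involve normal integrals of lower dimension. When those are approximated in the same way, we bound only the absolute error (Theorem \ref{thm:rec}).

\section{Background results}\label{sec:back}

Mills' ratio $M=\Pb/\varphi$ extends to the entire function $M(v)=\int_0^\infty e^{-vt-t^2/2}\dd t$. This integral shows that
\begin{equation}\label{mills1}
M'(v)=vM(v)-1,\qquad M(v)+M(-v)=\sqrt{2\pi}\,e^{v^2/2},
\end{equation}
and
\begin{equation}\label{mills2}
\abs{M(v)}\le\sqrt{\pi/2},\qquad\abs{M'(v)}\le1\qquad(\re v\ge0).
\end{equation}
The Taylor coefficients at a real point $a$ are
\begin{equation}\label{ck}
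c_k(a)=\tfrac{M^{(k)}(a)}{k!}=\tfrac{(-1)^k}{k!}\int_0^\infty t^ke^{-at-t^2/2}\dd t,\qquad
c_k(0)=\tfrac{(-1)^k\sqrt\pi}{2^{(k+1)/2}\,\Gamma(\frac k2+1)}.
\end{equation}

By a \emph{region} we mean a closed convex subset of $\R^d$ with nonempty interior. Fix a region $K$ and a unit vector $\nu$, and write $u=\langle\nu,z\rangle$. Let $G(u)$ be the $(d-1)$-dimensional standard normal measure of the section $\{z'\perp\nu:\ u\nu+z'\in K\}$; for $d=1$ this is an indicator function. Marginals of log-concave functions are log-concave \citep{Prekopa1973}, so $G$ is log-concave. Hence it is unimodal, and since $0\le G\le1$, its derivative $\mathrm{d}G$ is a signed measure with
\begin{equation}\label{tv}
\int\abs{\mathrm{d}G}\le2.
\end{equation}
For every polynomial $p$, integration by parts gives
\begin{equation}\label{parts}
\int\varphi\,p\dd G=\int_K\bigl(u\,p(u)-p'(u)\bigr)\dd\gamma.
\end{equation}
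If $K$ lies in a half-space $u\ge a$, then $\mathrm{d}G$ is carried by $[a,\infty)$, and in the same way
\begin{equation}\label{mass}
\gamma(K)=\int\varphi\,G\dd u=\int\Pb\dd G.
\end{equation}

Suppose that $K$ is a polyhedron \eqref{poly} in which no inequality is repeated, and let $Z$ have the law $\gamma$. Apply the divergence theorem to the field $-p(u)\,\nu$ multiplied by the density of $\gamma$. This turns \eqref{parts} into a sum over the facets,
\begin{equation}\label{facets}
\int\varphi\,p\dd G=\sum_{i=1}^m\langle\nu,\nu_i\rangle\,\varphi(x_i)\,\EE\bigl[p(\langle\nu,Z\rangle)\,\mathbf 1_K(Z)\bigm|\langle\nu_i,Z\rangle=x_i\bigr].
\end{equation}
Every polynomial is a constant plus a polynomial of the form $up-p'$. Using \eqref{parts} and \eqref{facets} again inside each facet, and so on, we reduce \eqref{facets} to a finite combination of the normal measures of the faces of $K$. These are normal integrals of dimension less than $d$.

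\section{Auxiliary results}\label{sec:aux}

With principal branches, define for $\abs\zeta\le1$, $\zeta\ne1$,
\begin{equation}\label{eta}
\eta(\zeta)=\frac{\zeta\sqrt{6-2\zeta}}{(1-\zeta)^{3/2}}.
\end{equation}
The coefficients $\alpha_{j,k}$ and the weights $w_{n,k}$ of the transform are given by
\begin{equation}\label{weights}
\eta(\zeta)^k=\sum_{j=k}^\infty\alpha_{j,k}\,\zeta^j\quad(\abs\zeta<1),\qquad w_{n,k}=\sum_{j=k}^n\alpha_{j,k}\,\theta^j\quad(0\le k\le n).
\end{equation}

\begin{lemma}\label{lem:eta}
The function $\eta$ has the following properties.
\begin{enumerate}
\item[(i)] $\eta(\theta)=1$, $\alpha_{j,k}\ge0$ and $0\le w_{n,k}\le w_{n,0}=1$.
\item[(ii)] Let $\abs\zeta<1$ and $\delta=\frac{1-\abs\zeta}{1+\abs\zeta}$. If $\re\eta<0$, then $\re(\eta^2)\le1-\delta$. If $\delta\le\frac12$, then $1+\abs\eta\le\delta^{-3/2}$.
\item[(iii)] If $\abs\zeta=1$ and $\zeta\ne1$, then $\re\eta<0$ and $\re(\eta^2)=1$.
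\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=\frac{1+\zeta}{1-\zeta}=s+it$. Substitution in \eqref{eta} gives
\begin{equation}\label{tau}
\eta=(\tau-1)\sqrt{1+\tfrac\tau2},\qquad\eta^2=1+\tfrac12(\tau^3-3\tau),\qquad1-\re(\eta^2)=\tfrac12s\,(3+3t^2-s^2).
\end{equation}
The point $\zeta=\theta$ corresponds to $\tau=\sqrt3$, so $\eta(\theta)=1$. The series
\[
\log\tfrac{\eta(\zeta)}\zeta=\tfrac12\log6+\sum_{j\ge1}\tfrac{3-3^{-j}}{2j}\,\zeta^j
\]
has positive coefficients. Hence $\alpha_{j,k}\ge0$ and $w_{n,k}\le\eta(\theta)^k=1$, which proves (i).

In (ii) we have $s=\frac{1-\abs\zeta^2}{\abs{1-\zeta}^2}\ge\delta$. If $s\le1$, then \eqref{tau} gives $1-\re(\eta^2)\ge s\ge\delta$. If $s>1$, then $\abs{\arg\eta}<\frac\pi2+\frac\pi4$, so $\re\eta<0$ forces $\re(\eta^2)<0$. For $\delta\le\frac12$, part (i) gives
\[
\abs{\eta(\zeta)}\le\eta(\abs\zeta)=(\delta^{-1}-1)\sqrt{1+\tfrac1{2\delta}}\le(\delta^{-1}-1)\,\delta^{-1/2}\le\delta^{-3/2}-1.
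\]

In (iii) we have $s=0$, so $\re(\eta^2)=1$ and $\re\eta\ne0$. Since $\eta=-1$ at $t=0$, continuity gives $\re\eta<0$ for all $t$.
\end{proof}

For $a\ge0$, the transform replaces the Taylor polynomial of Mills' ratio by
\begin{equation}\label{pn}
p_n(u)=\sum_{k=0}^nw_{n,k}\,c_k(a)\,(u-a)^k.
\end{equation}
The next lemma measures how well $p_n$ approximates $M$, and how nearly it solves the differential equation in \eqref{mills1}.

\begin{lemma}\label{lem:up}
Let $a\ge0$, $y\ge0$ and $u=a+y$. For $n\ge0$,
\begin{equation}\label{up1}
\abs{\Pb(u)-\varphi(u)p_n(u)}\le\tfrac12e^{-a^2/2}\,\theta^n.
\end{equation}
For $n\ge1$ and $N=2n+1$,
\begin{equation}\label{up2}
\abs{1-u\,p_n(u)+p_n'(u)}\le3.2\,\theta^n\left(N^{3/2}\bigl(1+\sqrt{\pi/2}\;y\bigr)+\sqrt{2\pi}\,N^3\,y\,e^{(1-1/N)y^2/2}\right).
\end{equation}
Moreover, $\abs{\varphi p_n}\le1$ on the whole real line for every $n\ge0$.
\end{lemma}

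\begin{proof}
For $\abs\zeta<1$ put $v=a+y\,\eta(\zeta)$, and let $\delta$ be as in Lemma \ref{lem:eta}. Suppose that $\re v<0$. Then $\re\eta<0$ and $\abs{\re v}\le y\abs{\re\eta}$, while $\im v=y\im\eta$. By Lemma \ref{lem:eta}(ii),
\[
\abs v\le y\abs\eta\quad\text{and}\quad\re(v^2)\le y^2\re(\eta^2)\le(1-\delta)y^2.
\]
In this case we use the reflection formula in \eqref{mills1} and its derivative, and apply \eqref{mills2} at $-v$. If $\re v\ge0$, we apply \eqref{mills2} directly. In both cases
\begin{equation}\label{Mv}
\abs{M(v)}\le\sqrt{\pi/2}+\sqrt{2\pi}\,e^{(1-\delta)y^2/2},\qquad
\abs{M'(v)}\le1+\sqrt{2\pi}\,\abs\eta\,y\,e^{(1-\delta)y^2/2}.
\end{equation}

The function $H(\zeta)=\varphi(u)M(v)$ is analytic in the unit disc. Since $u^2\ge a^2+y^2$, \eqref{Mv} gives $\abs H\le\frac32e^{-a^2/2}$. Its Taylor coefficients are
\[
H_j=\varphi(u)\sum_{k=0}^j\alpha_{j,k}\,c_k(a)\,y^k,
\]
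so $\sum_{j\le n}H_j\theta^j=\varphi(u)p_n(u)$, whereas $H(\theta)=\Pb(u)$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\Bigl|\sum_{j>n}H_j\theta^j\Bigr|\le\tfrac32e^{-a^2/2}\,\frac{\theta^{n+1}}{\sqrt{1-\theta^2}}\le\tfrac12e^{-a^2/2}\,\theta^n.
\]
This is \eqref{up1}.

Next let $W(\zeta)=\bigl(u-\frac\partial{\partial y}\bigr)M(v)=uM(v)-\eta M'(v)$. Its Taylor polynomial of degree $n$ has the value $up_n(u)-p_n'(u)$ at $\theta$. From $u=v+(1-\eta)y$ and \eqref{mills1} we get
\[
W-1=(1-\eta)\bigl(M'(v)+yM(v)\bigr),
\]
and in particular $W(\theta)=1$. On the circle $\abs\zeta=\rho=\frac n{n+1}$ we have $\delta=\frac1N$ and $1+\abs\eta\le N^{3/2}$. By \eqref{Mv}, $\abs{W-1}$ is bounded there by the expression in large parentheses in \eqref{up2}. Cauchy's estimates now prove \eqref{up2}, because
\[
\sum_{j>n}\left(\tfrac\theta\rho\right)^j=\left(1+\tfrac1n\right)^n\tfrac\theta{\rho-\theta}\,\theta^n\le\tfrac{e\,\theta}{1/2-\theta}\,\theta^n\le3.2\,\theta^n.
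\]

Finally, on $[a,\infty)$ the bound $\abs{\varphi p_n}\le1$ follows from \eqref{up1} and $\Pb\le\frac12$. To the left of $a$, all terms of the Taylor series of $M$ are positive by \eqref{ck}. Lemma \ref{lem:eta}(i) then gives $0\le\varphi p_n\le\varphi M\le1$.
\end{proof}

The right side of \eqref{up2} will be averaged over $K$ with the help of a standard radial comparison.

\begin{lemma}\label{lem:rad}
Let $a\ge0$, and let the region $K$ lie in the half-space $u\ge a$ and contain the point $a\nu$. Let $\chi$ be the length of a standard normal vector in $\R^d$. For every nondecreasing $f\ge0$ on $[0,\infty)$,
\[
\int_Kf(u-a)\dd\gamma\le\gamma(K)\,\EE f(\chi).
\]
\end{lemma}

\begin{proof}
Write $z=a\nu+t\omega$ with $t>0$ and $\abs\omega=1$. On $K$ we have $0\le u-a=t\langle\nu,\omega\rangle\le t$. Under $\gamma$ conditioned on $K$, the density of $t$ is proportional to $t^{d-1}e^{-t^2/2}\psi(t)$, where
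\[
\psi(t)=\int_{\abs\omega=1}e^{-at\langle\nu,\omega\rangle}\,\mathbf 1_K(a\nu+t\omega)\dd\omega.
\]
The indicator does not increase with $t$, because $K$ is convex and contains $a\nu$. Where it is nonzero, $\langle\nu,\omega\rangle\ge0$. So $\psi$ is nonincreasing, and Chebyshev's inequality for oppositely monotone functions gives $\EE[f(\chi)\psi(\chi)]\le\EE f(\chi)\,\EE\psi(\chi)$. Thus the conditional mean of $f(t)$, and hence that of $f(u-a)$, is at most $\EE f(\chi)$.
\end{proof}

The last lemma shows that no polynomial does much better than $p_n$ for $a=0$, even after averaging. Its proof is a Bernstein--Walsh argument with the same map $\eta$. Put
\begin{equation}\label{ell}
\ell_n=\frac{\theta^{n+7}}{3\,(n+7)^3}.
\end{equation}

\begin{lemma}\label{lem:low}
Let $p$ be a real polynomial of degree at most $n$, and let $E=\Pb-\varphi p$. Then
\[
\sup_{u>0}\abs{E(u)}\ \ge\ \sup_{t>0}\frac2{t^2}\left|\int_0^t(t-u)E(u)\dd u\right|\ \ge\ \ell_n.
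\]
\end{lemma}

\begin{proof}
The first inequality is clear. Denote the middle expression by $\epsilon$. Let $\re\xi>0$, $\sigma=\xi^2-1$ and $s=\re\sigma>0$. Then $s\le\abs\sigma\le\abs\xi^2$, and $\omega=1/\xi$ satisfies $\abs\omega<1$. Put
\[
I=\int_0^\infty u\,e^{-\sigma u^2/2}E(u)\dd u.
\]
The second derivative of $ue^{-\sigma u^2/2}$ is $(\sigma^2u^3-3\sigma u)e^{-\sigma u^2/2}$. Two integrations by parts therefore give
\[
\abs I\le\frac\epsilon2\int_0^\infty\bigl(\abs\sigma^2u^5+3\abs\sigma u^3\bigr)e^{-su^2/2}\dd u
=\epsilon\left(\frac{4\abs\sigma^2}{s^3}+\frac{3\abs\sigma}{s^2}\right)\le\frac{7\epsilon\abs\xi^4}{s^3}.
\]
The integral $I$ can also be evaluated. The function $\Pb$ contributes $\frac1{2\sigma}(1-\omega)=\frac{\omega^2}{2(1+\omega)}$, and $\varphi(u)u^k$ contributes a constant multiple of $\omega^{k+2}$. Hence there is a polynomial $\tilde p$ of degree at most $n$ with
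\[
2(1+\omega)\,\omega^4I=P(\omega),\qquad\text{where}\quad P(\omega)=\omega^6\bigl(1-(1+\omega)\tilde p(\omega)\bigr).
\]
The polynomial $P$ has degree at most $N=n+7$ and $P(-1)=1$. For the values of $\omega$ considered above, $\abs{P(\omega)}\le28\epsilon/s^3$.

Let $\lambda=\sqrt{1+6/N}$. By \eqref{eta}, the function
\[
F(\zeta)=\zeta^NP\left(-\frac1{\lambda\,\eta(\zeta)}\right)
\]
extends analytically to the unit disc and continuously to its closure. For $\abs\zeta=1$, $\zeta\ne1$, Lemma \ref{lem:eta}(iii) shows that $\xi=-\lambda\eta(\zeta)$ has $\re\xi>0$ and $s=6/N$. By the maximum principle, $\abs F\le28\epsilon N^3/216$ in the disc.

Since $\eta(0)=0$ and $\eta$ has nonnegative coefficients, $\eta(\theta/\lambda)\le1/\lambda\le\eta(\theta)$. So $\eta(\zeta_0)=1/\lambda$ for some $\zeta_0\in[\theta/\lambda,\theta]$, and
\[
F(\zeta_0)=\zeta_0^N\ge\theta^N\lambda^{-N}\ge e^{-3}\theta^N.
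\]
It follows that $\epsilon\ge\frac{216}{28e^3}\,\theta^N/N^3\ge\ell_n$.
\end{proof}

\section{Main results}\label{sec:main}

Let $a\ge0$, and let the region $K$ lie in the half-space $\langle\nu,z\rangle\ge a$. Its scaled boundary moments are
\begin{equation}\label{Dk}
D_k=c_k(a)\int\varphi(u)\,(u-a)^k\dd G(u)\qquad(k\ge0).
\end{equation}
For a polyhedron they are given by \eqref{facets}. The first two theorems express $\gamma(K)$ through these numbers.

\begin{theorem}\label{thm:abs}
Let $d\ge1$ and $a\ge0$, and let $K\subset\R^d$ be a region in the half-space $\langle\nu,z\rangle\ge a$. Then
\begin{equation}\label{series}
\gamma(K)=\sum_{j=0}^\infty\theta^j\sum_{k=0}^j\alpha_{j,k}\,D_k.
\end{equation}
The terms with $j\le n$ have the sum $S_n=\sum_{k=0}^nw_{n,k}D_k$, and $R_n=\gamma(K)-S_n$ satisfies
\begin{equation}\label{absbound}
\abs{R_n}\le e^{-a^2/2}\,\theta^n\qquad(n\ge0).
\end{equation}
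\end{theorem}

\begin{proof}
The formula for $S_n$ follows from \eqref{weights}. By \eqref{pn} and \eqref{Dk}, $S_n=\int\varphi p_n\dd G$. Then \eqref{mass} gives $R_n=\int(\Pb-\varphi p_n)\dd G$, and \eqref{up1} and \eqref{tv} give \eqref{absbound}.
\end{proof}

Note that neither the weights nor the bound depend on the dimension.

\begin{theorem}\label{thm:rel}
In the setting of Theorem \ref{thm:abs}, assume also that $a\nu\in K$. Then
\begin{equation}\label{relbound}
\abs{R_n}\le10\sqrt d\,(2n+1)^{(d+7)/2}\,\theta^n\,\gamma(K)\qquad(n\ge1).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{parts}, $R_n=\int_K(1-up_n+p_n')\dd\gamma$. The right side of \eqref{up2} increases with $y$, so Lemma \ref{lem:rad} applies to it. Let $N=2n+1\ge3$. We have $\EE\chi\le\sqrt d$, and a change of scale gives $\EE\bigl[\chi e^{(1-1/N)\chi^2/2}\bigr]=N^{(d+1)/2}\,\EE\chi$. Therefore
\[
\frac{\abs{R_n}}{\gamma(K)}\le3.2\,\theta^n\sqrt d\,N^{(d+7)/2}\left(\frac{1+\sqrt{\pi/2}}{N^{(d+4)/2}}+\sqrt{2\pi}\right).
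\]
The last factor is less than $3$.
\end{proof}

\begin{corollary}\label{cor}
For every region $K\subset\R^d$, the measure $\gamma(K)$ is given by one series \eqref{series} if the origin is not an interior point of $K$, and by a sum of two such series otherwise. The total remainder satisfies $\abs{R_n}\le2\theta^n$ and \eqref{relbound}. This applies to $\Phi_\Sigma^d(x)$ for every $x\in\R^d$ and every correlation matrix $\Sigma$, singular or not, with $\Phi_\Sigma^d(x)>0$.
\end{corollary}

\begin{proof}
If $0\notin K$, let $a\nu$ be the point of $K$ nearest to the origin. If $0$ is a boundary point, take $a=0$ and let $\nu$ be the inner normal of a supporting hyperplane at $0$. In both cases Theorems \ref{thm:abs} and \ref{thm:rel} apply. If $0$ is an interior point, cut $K$ by a hyperplane through $0$, apply the second case to both parts, and add the bounds. Finally, a polyhedron \eqref{poly} of positive measure is a region.
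\end{proof}

One might hope for a better ratio from other weights, or from a nonlinear acceleration such as Pad\'e approximation. The next theorem excludes this, in the worst case and for these moments.

\begin{theorem}\label{thm:opt}
Let $d=2$, $\nu=(1,0)$, $a=0$ and $n\ge0$, and let $\ell_n$ be given by \eqref{ell}.
\begin{enumerate}
\item[(i)] For any real $\lambda_0,\dots,\lambda_n$, we have $\sup_K\abs{\gamma(K)-\sum_{k=0}^n\lambda_kD_k}\ge\ell_n$, where $K$ runs over the wedges
\[
\bigl\{z_1\ge0,\ \varrho z_1+\sqrt{1-\varrho^2}\,z_2\ge h\bigr\}\qquad(h>0,\ 0<\varrho<1).
\]
Their measures are bivariate normal integrals with one limit equal to zero.
\item[(ii)] For any function $\Psi:\R^{n+1}\to\R$, we have $\sup_K\abs{\gamma(K)-\Psi(D_0,\dots,D_n)}\ge\ell_n/16$, where $K$ runs over the regions that lie in $z_1\ge0$ and contain the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
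Given $\lambda_0,\dots,\lambda_n$, put $p(u)=\sum_k\lambda_kc_k(0)u^k$ and $E=\Pb-\varphi p$. By \eqref{mass} and \eqref{Dk}, $\gamma(K)-\sum_k\lambda_kD_k=\int E\dd G$.

For a wedge in (i), $G(u)=\Phi\bigl((\varrho u-h)/\sqrt{1-\varrho^2}\bigr)$ for $u\ge0$. As $\varrho\to1$, the probability measure $\mathrm{d}G$ tends weakly to the unit mass at $h$, so the error tends to $E(h)$. Lemma \ref{lem:low} proves (i).

For (ii) we pass from $\Psi$ to a linear formula by Smolyak's argument \citep[see][]{Bakhvalov1971}. Let $\mathcal G$ be the set of functions $G:[0,\infty)\to[\frac58,\frac34]$ that have a Lipschitz derivative and satisfy $G''+4G'^2\le0$ almost everywhere. This set is convex. For $G\in\mathcal G$, the function $b=\Phi^{-1}(G)$ takes values in $(0,0.7)$, where $b/\varphi(b)<4$. Hence
\[
\varphi(b)\,b''=G''+\frac b{\varphi(b)}\,G'^2\le0,
\]
and $b$ is concave. So $K_G=\{z_1\ge0,\ z_2\le b(z_1)\}$ is one of the regions in (ii). Its section function is $G$, extended by zero to $u<0$.

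The vector $\Lambda(G)=(D_0,\dots,D_n,\gamma(K_G))$ depends linearly on $G$. Therefore $V=\Lambda(\mathcal G)-\Lambda(\mathcal G)$ is a symmetric convex subset of $\R^{n+2}$. The set $\mathcal G$ contains the constant $\frac58$ and, for $t>0$, the function
\[
G_t(u)=\tfrac34-\tfrac18\max\{1-u/t,0\}^2.
\]
At the point $\Lambda(G_t)-\Lambda(\frac58)\in V$, a linear functional $(D,g)\mapsto\lambda g-\sum_k\lambda_kD_k$ has the value
\begin{equation}\label{test}
\frac1{4t^2}\int_0^t(t-u)\bigl(\lambda\Pb(u)-\varphi(u)p(u)\bigr)\dd u.
\end{equation}
Since $M$ is not a polynomial and $c_k(0)\ne0$, this vanishes for all $t$ only for the zero functional. Thus $V$ spans $\R^{n+2}$, and its Minkowski functional is a seminorm $\lVert\cdot\rVert$.

Let $\epsilon$ be the supremum in (ii), which we may assume finite. If $(0,g)\in V$, then two of the regions have equal moments and measures that differ by $g$, so $\abs g\le2\epsilon$. Hence $\abs g\le2\epsilon\lVert(0,g)\rVert$ for all real $g$. The Hahn--Banach theorem yields $\lambda_0,\dots,\lambda_n$ such that $\abs{g-\sum_k\lambda_kD_k}\le2\epsilon$ on $V$. Then \eqref{test} with $\lambda=1$ and Lemma \ref{lem:low} give $\ell_n\le16\epsilon$.
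\end{proof}

Note that the regions in (ii) satisfy the hypotheses of both Theorem \ref{thm:abs} and Theorem \ref{thm:rel}, and that $\gamma(K)\le1$. So the ratio $\theta$ is optimal in \eqref{relbound} as well as in \eqref{absbound}.

For Owen's function the moments are explicit.

\begin{theorem}\label{thm:owen}
Let $h\ge0$, $r>0$ and $q=\frac12(1+r^2)h^2$. Then
\begin{equation}\label{Tseries}
T(h,r)=\Pb(h)\left(\Phi(rh)-\tfrac12\right)+\sum_{j=0}^\infty\theta^j\sum_{k=0}^j\alpha_{j,k}\,\tilde D_k
\end{equation}
with either of the two choices
\begin{subequations}
\begin{align}
\tilde D_k&=(-1)^k\,\frac r{4\sqrt\pi}\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2+1)}\,\frac{Q(\frac{k+1}2,q)}{(1+r^2)^{(k+1)/2}},\label{TA}\\
\tilde D_k&=(-1)^k\,\frac{r\,e^{-q}}{2\pi}\,\frac{k!\,c_k(h)\,c_k(\sqrt{2q})}{(1+r^2)^{(k+1)/2}}.\label{TB}
\end{align}
\end{subequations}
In both cases the remainder after the term $j=n$ satisfies $\abs{R_n}\le\frac12\Pb(rh)\,\theta^n\le\frac14\theta^n$. For \eqref{TB} and $n\ge1$, also $\abs{R_n}\le15\,(2n+1)^{9/2}\,\theta^n\,T(h,r)$.
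\end{theorem}

\begin{proof}
By \eqref{owen}, $T(h,r)=\gamma(K)$ for $K=\{z_1\ge h,\ 0\le z_2\le rz_1\}$. With $\nu=(1,0)$, the measure $\mathrm{d}G$ has the mass $\Phi(rh)-\frac12$ at $h$ and the density $r\varphi(ru)$ on $(h,\infty)$. So \eqref{mass} reads
\[
T(h,r)=\Pb(h)\left(\Phi(rh)-\tfrac12\right)+\int_h^\infty\Pb(u)\,r\varphi(ru)\dd u.
\]
Let $0\le a\le h$, and replace $\Pb$ in the integral by $\varphi p_n$. By \eqref{up1}, this changes the integral by at most $\frac12\Pb(rh)\theta^n$. The new integral is $\sum_kw_{n,k}\tilde D_k$, where
\[
\tilde D_k=\frac{r\,c_k(a)}{2\pi}\int_h^\infty(u-a)^ke^{-(1+r^2)u^2/2}\dd u.
\]
For $a=0$, the substitution $t=\frac12(1+r^2)u^2$ and \eqref{ck} give \eqref{TA}. For $a=h$, the substitution $t=\sqrt{1+r^2}\,(u-h)$ and \eqref{ck} give \eqref{TB}. In the latter case the point mass contributes only to $D_0$, and its contribution is the first term of \eqref{Tseries}. So \eqref{Tseries} is then the series \eqref{series}, and Theorem \ref{thm:rel} applies because $h\nu\in K$.
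\end{proof}

The connection with Komelj's theorem is seen from \eqref{TA}. Its odd terms are
\[
\tilde D_{2k+1}=-\tfrac r{2\pi(1+r^2)}\,\tfrac{(2k)!!}{(2k+1)!!}\,\tfrac{Q(k+1,q)}{(1+r^2)^k}.
\]
Its even terms add up to $\frac12\Pb(rh)$, because the even part of $M(u)$ is $\sqrt{\pi/2}\,e^{u^2/2}$. Hence \eqref{Tseries} becomes \eqref{komB} if the terms \eqref{TA} are summed without the transform. With the transform, the cases $r\le1$ and $r>1$ need not be separated.

\section{Recursion and speed of convergence}\label{sec:rec}

From \eqref{eta} we get $\zeta(1-\zeta)(3-\zeta)\eta'=3\eta$. Comparing coefficients in the corresponding equation for $\eta^k$ gives
\[
\alpha_{k-1,k}=0,\quad\alpha_{k,k}=6^{k/2},\quad
\alpha_{j,k}=\frac{4(j-1)\,\alpha_{j-1,k}-(j-2)\,\alpha_{j-2,k}}{3(j-k)}\quad(j>k).
\]
So the weights, which are the same for all integrals, are found once in $O(n^2)$ operations. By \eqref{mills1},
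\begin{equation}\label{crec}
c_{-1}(a)=-1,\quad c_0(a)=M(a),\quad c_{k+1}(a)=\frac{a\,c_k(a)+c_{k-1}(a)}{k+1}\quad(k\ge0).
\end{equation}

Now let $\Sigma$ be positive definite. To compute $L(x,\Sigma)$, we take $\nu$ normal to a facet, which lets different faces share their moments. As in \citet{Koyama2015}, the faces are indexed by the sets $A\subset\{1,\dots,d\}$. Write $A+i$ for $A\cup\{i\}$, and let $\PP_A$ and $\EE_A$ refer to the condition $X_l=x_l$ for all $l\in A$. For $i,j\notin A$, let $b_{A,i}$ be the limit $x_i$ standardized under $\PP_A$, and let $\varrho_{A,ij}$ be the partial correlation. The usual formulas
\[
b_{A+l,i}=\frac{b_{A,i}-\varrho_{A,il}\,b_{A,l}}{\sqrt{1-\varrho_{A,il}^2}},\qquad
\varrho_{A+l,ij}=\frac{\varrho_{A,ij}-\varrho_{A,il}\,\varrho_{A,jl}}{\sqrt{(1-\varrho_{A,il}^2)(1-\varrho_{A,jl}^2)}}
\]
give all these numbers in $O(d^22^d)$ operations.

For $0\le j\le d$, let $I(j,A)=\{i>j:\ i\notin A\}$. Let $B_{j,A}$ be the event that $X_i\ge x_i$ for all $i\in I(j,A)$, and put $g_{j,A}=\PP_A(B_{j,A})$. Thus $g_{d,A}=1$ and $g_{0,\emptyset}=L(x,\Sigma)$. For $j\ge1$, $j\notin A$ and $\sigma=\pm1$, let $U$ be $\sigma X_j$ standardized under $\PP_A$, let $a=\sigma b_{A,j}$, and put
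\[
\mu^\sigma_{A,k}=\EE_A\bigl[(U-a)^k\,\mathbf 1_{\{U\ge a\}}\,\mathbf 1_{B_{j,A}}\bigr].
\]
The index $j$ is suppressed here. We have $\mu^+_{A,0}=g_{j-1,A}$ and $\mu^+_{A,0}+\mu^-_{A,0}=g_{j,A}$.

Conditioning on $X_i=x_i$ multiplies the standard deviation of $X_j$ by $(1-\varrho_{A,ij}^2)^{1/2}$. So for $p=(u-a)^k$ the boundary integral \eqref{facets} equals
\begin{equation}\label{frec}
f^\sigma_{A,k}=\mathbf 1_{\{k=0\}}\,\varphi(b_{A,j})\,g_{j,A+j}+\sigma\sum_{i\in I(j,A)}\varrho_{A,ij}\,\varphi(b_{A,i})\,(1-\varrho_{A,ij}^2)^{k/2}\,\mu^\sigma_{A+i,k},
\end{equation}
and \eqref{parts} becomes the known moment recurrence \citep[cf.][]{Kan2017}
\begin{equation}\label{murec}
\mu^\sigma_{A,k+1}=k\,\mu^\sigma_{A,k-1}-\sigma b_{A,j}\,\mu^\sigma_{A,k}+f^\sigma_{A,k}\qquad(k\ge0,\ \mu^\sigma_{A,-1}=0).
\end{equation}
The recurrence does not determine its starting value. Theorem \ref{thm:abs} supplies this value for the sign that makes $a\ge0$, and a subtraction supplies the other one. The result is Recursion \ref{rec}, in which $\sgn(0)=1$.

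\begin{algorithm}[ht]
\caption{}\label{rec}
\begin{algorithmic}[1]
\Require $n\ge1$, the weights $w_{n,k}$, and all $b_{A,i}$ and $\varrho_{A,ij}$
\State $g_{d,A}\gets1$ for all $A$
\For{$j=d,d-1,\dots,1$}
  \For{all $A$ with $j\notin A$, in order of decreasing size}
    \State compute $f^\pm_{A,0},\dots,f^\pm_{A,n}$ by \eqref{frec}
    \State $\sigma\gets\sgn(b_{A,j})$
    \State $\mu^\sigma_{A,0}\gets\sum_{k=0}^nw_{n,k}\,c_k(\abs{b_{A,j}})\,f^\sigma_{A,k}$
    \State $\mu^{-\sigma}_{A,0}\gets g_{j,A}-\mu^\sigma_{A,0}$
    \State compute $\mu^\pm_{A,1},\dots,\mu^\pm_{A,n}$ by \eqref{murec}
    \State $g_{j-1,A}\gets\mu^+_{A,0}$ and $g_{j-1,A+j}\gets g_{j,A+j}$
  \EndFor
\EndFor
\State \Return $g_{0,\emptyset}$
\end{algorithmic}
\end{algorithm}

There are $d\,2^{d-1}$ pairs $(j,A)$. Each needs $O(dn)$ arithmetic operations and square roots, and one new value of each of $\varphi$ and $\Phi$. For fixed $d$ the work is therefore linear in $n$, as in the bivariate case. The truncation errors made on the lower faces enter all later steps, but they do not change the ratio.

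\begin{theorem}\label{thm:rec}
Let $\kappa_1=0$ and $\kappa_m=1+(2m+1)\kappa_{m-1}$. For every $x\in\R^d$ and every positive definite correlation matrix $\Sigma$, the result of Recursion \ref{rec} in exact arithmetic differs from $L(x,\Sigma)$ by at most $\kappa_d\,\theta^n\le\frac1{12}(2d+1)!!\,\theta^n$.
\end{theorem}

\begin{proof}
Mark computed values by hats. Fix $j$, $A$ and $\sigma$, and let $m=1+\abs{I(j,A)}$. On the polynomials of degree at most $n$ in $U$, or equivalently in $X_j$, define linear functionals by
\[
\Delta_A\bigl((U-a)^k\bigr)=\hat\mu^\sigma_{A,k}-\mu^\sigma_{A,k},\qquad
\Gamma_A\bigl((U-a)^k\bigr)=\hat f^\sigma_{A,k}-f^\sigma_{A,k}.
\]
We prove by induction on $m$, for all $j$, $A$ and $\sigma$, that
\begin{equation}\label{ind}
\abs{\Delta_A(p)}\le\kappa_m\,\theta^n\,\EE_A\abs{p(U)}.
\end{equation}
For $m=1$, step 6 gives $\Pb(\abs{b_{A,j}})$, and all values are exact.

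Let $m\ge2$ and $\epsilon=\kappa_{m-1}\theta^n$. Both $\hat g_{j,A}$ and $\hat g_{j,A+j}$ are copies of starting values $\hat\mu^+$ computed at the index $\min I(j,A)$, with $m-1$ in place of $m$. Their errors are therefore at most $\epsilon$. By \eqref{frec},
\[
\Gamma_A(p)=\varphi(a)p(a)\,(\hat g_{j,A+j}-g_{j,A+j})+\sigma\sum_{i\in I(j,A)}\varrho_{A,ij}\,\varphi(b_{A,i})\,\Delta_{A+i}(p).
\]
With $\varrho=\sigma\varrho_{A,ij}$ and $b=b_{A,i}$, Bayes' formula gives
\[
\abs\varrho\,\varphi(b)\,\EE_{A+i}\abs{p(U)}=\int\abs{\varphi(u)p(u)}\,\frac{\abs\varrho}{\sqrt{1-\varrho^2}}\,\varphi\Bigl(\frac{b-\varrho u}{\sqrt{1-\varrho^2}}\Bigr)\dd u\le\sup_\R\abs{\varphi p}.
\]
The induction hypothesis now yields
\begin{equation}\label{gam}
\abs{\Gamma_A(p)}\le m\,\epsilon\,\sup_\R\abs{\varphi p}.
\end{equation}
The error in step 6 is $\Gamma_A(p_n)-R_n$. By Theorem \ref{thm:abs}, \eqref{gam} and the last statement of Lemma \ref{lem:up}, its size is at most $\theta^n+m\epsilon$. Step 7 adds at most $\epsilon$. So $\abs{\Delta_A(1)}\le\theta^n+(m+1)\epsilon$ for both signs.

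A general $p$ can be written as $p=\EE_Ap(U)+u\tilde p-\tilde p'$ with a polynomial $\tilde p$ of degree at most $n-1$. This is Stein's equation, and its solution satisfies
\[
\varphi(u)\tilde p(u)=\Phi(u)\int_u^\infty\varphi p-\Pb(u)\int_{-\infty}^u\varphi p.
\]
Hence $\sup\abs{\varphi\tilde p}\le\EE_A\abs{p(U)}$. The exact and the computed moments both satisfy \eqref{murec} for $k<n$, so $\Delta_A(u\tilde p-\tilde p')=\Gamma_A(\tilde p)$. Together with \eqref{gam}, this gives
\[
\abs{\Delta_A(p)}\le\bigl(\theta^n+(2m+1)\epsilon\bigr)\,\EE_A\abs{p(U)},
\]
which is \eqref{ind}. The case $j=1$, $A=\emptyset$, $\sigma=1$, $p=1$ bounds the error of the result. Finally, $\kappa_d/(2d+1)!!=\sum_{m=2}^d1/(2m+1)!!\le\frac1{15}\cdot\frac76<\frac1{12}$.
\end{proof}

\section{Numeric issues}\label{sec:num}

Table \ref{tab} lists the least $n$ for which Theorem \ref{thm:rec} guarantees a given absolute error for all $x$ and all positive definite $\Sigma$. The entries are derived from the bound and are not test results.

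\begin{table}[ht]
\centering
\caption{The least $n$ with $\kappa_d\,\theta^n$ below the given absolute error}\label{tab}
\medskip
\begin{tabular}{lrrrr}
\toprule
Error&$d=2$&$d=3$&$d=5$&$d=10$\\
\midrule
$2^{-53}$&28&30&33&44\\
$2^{-128}$&68&69&73&84\\
$2^{-1024}$&539&541&545&555\\
\bottomrule
\end{tabular}
\end{table}

As a small example, take $T(0,1)=\frac18$. The first five partial sums are
\[
\begin{array}{llllll}
\text{for \eqref{komA}:}&0.079577,&0.106103,&0.116714,&0.121261,&0.123282,\\
\text{for \eqref{Tseries}:}&0.176777,&0.124547,&0.124925,&0.124987,&0.124998.
\end{array}
\]
The gain for $d=2$ concerns the worst case. Komelj's series have a smaller ratio when $r$ is far from $1$, and those with $1-Q$ converge faster than geometrically for fixed $h$. Nor do we claim an advantage in speed over bivariate quadrature rules.

All our bounds ignore rounding, and no implementation has been tested. The recurrences \eqref{crec} and \eqref{murec} contain cancellations when the limits are large, and the facet terms in \eqref{facets} nearly cancel for a thin region. Extra working precision may therefore be needed. Recursion \ref{rec} also does not choose $\nu$ as in Corollary \ref{cor}, so the relative bound \eqref{relbound} is not asserted for its result.

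\section{Conclusion}

Komelj's series \eqref{komB} is a planar case of an expansion in boundary moments that exists for convex regions of any dimension. After the transform \eqref{eta}, the expansion converges uniformly with the ratio $2-\sqrt3$. Its absolute error bound is free of the dimension, and its relative error bound depends on the dimension only. No other use of the same moments gives a smaller uniform ratio, already for convex regions in the plane.

Two questions remain. The power of $n$ in \eqref{relbound} comes from crude estimates, and we do not know its best value. We also do not know whether the terms can be arranged so that the relative accuracy survives in floating-point arithmetic of fixed precision.

\begin{thebibliography}{99}
\small
\bibitem[Aomoto(1977)]{Aomoto1977} Aomoto K (1977). Analytic structure of Schl\"afli function. \emph{Nagoya Mathematical Journal}, 68, 1--16.

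\bibitem[Bakhvalov(1971)]{Bakhvalov1971} Bakhvalov NS (1971). On the optimality of linear methods for operator approximation in convex classes of functions. \emph{USSR Computational Mathematics and Mathematical Physics}, 11(4), 244--249.

\bibitem[Divgi(1979)]{Divgi1979} Divgi DR (1979). Calculation of univariate and bivariate normal probability functions. \emph{The Annals of Statistics}, 7(4), 903--910.

\bibitem[Fayed and Atiya(2014)]{Fayed2014} Fayed HA, Atiya AF (2014). A novel series expansion for the multivariate normal probability integrals based on Fourier series. \emph{Mathematics of Computation}, 83, 2385--2402.

\bibitem[Fitisone and Zhou(2023)]{Fitisone2023} Fitisone A, Zhou Y (2023). Solid angle measure of polyhedral cones. arXiv:2304.11102.

\bibitem[Genz(2004)]{Genz2004} Genz A (2004). Numerical computation of rectangular bivariate and trivariate normal and $t$ probabilities. \emph{Statistics and Computing}, 14, 251--260.

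\bibitem[Harris and Soms(1980)]{Harris1980} Harris B, Soms AP (1980). The use of the tetrachoric series for evaluating multivariate normal probabilities. \emph{Journal of Multivariate Analysis}, 10, 252--267.

\bibitem[Kan and Robotti(2017)]{Kan2017} Kan R, Robotti C (2017). On moments of folded and truncated multivariate normal distributions. \emph{Journal of Computational and Graphical Statistics}, 26, 930--934.

\bibitem[Kendall(1941)]{Kendall1941} Kendall MG (1941). Proof of relations connected with the tetrachoric series and its generalization. \emph{Biometrika}, 32, 196--198.

\bibitem[Komelj(2023)]{Komelj2023} Komelj J (2023). The bivariate normal integral via Owen's $T$ function as a modified Euler's arctangent series. \emph{American Journal of Computational Mathematics}, 13(4), 476--504. Numbering as in arXiv:2312.00011v3.

\bibitem[Koyama and Takemura(2015)]{Koyama2015} Koyama T, Takemura A (2015). Calculation of orthant probabilities by the holonomic gradient method. \emph{Japan Journal of Industrial and Applied Mathematics}, 32, 187--204.

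\bibitem[Meyer(2013)]{Meyer2013} Meyer C (2013). Recursive numerical evaluation of the cumulative bivariate normal distribution. \emph{Journal of Statistical Software}, 52(10), 1--14.

\bibitem[Miwa et~al.(2003)]{Miwa2003} Miwa T, Hayter AJ, Kuriki S (2003). The evaluation of general non-centred orthant probabilities. \emph{Journal of the Royal Statistical Society B}, 65, 223--234.

\bibitem[Owen(1956)]{Owen1956} Owen DB (1956). Tables for computing bivariate normal probabilities. \emph{The Annals of Mathematical Statistics}, 27, 1075--1090.

\bibitem[Patefield and Tandy(2000)]{Patefield2000} Patefield M, Tandy D (2000). Fast and accurate calculation of Owen's $T$ function. \emph{Journal of Statistical Software}, 5(5), 1--25.

\bibitem[Perron(1923)]{Perron1923} Perron O (1923). \"Uber eine Verallgemeinerung der Eulerschen Reihentransformation. \emph{Mathematische Zeitschrift}, 18, 157--172.

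\bibitem[Plackett(1954)]{Plackett1954} Plackett RL (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41, 351--360.

\bibitem[Pr\'ekopa(1973)]{Prekopa1973} Pr\'ekopa A (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 335--343.

\bibitem[Tallis(1961)]{Tallis1961} Tallis GM (1961). The moment generating function of the truncated multi-normal distribution. \emph{Journal of the Royal Statistical Society B}, 23, 223--229.

\bibitem[Vasicek(1998)]{Vasicek1998} Vasicek OA (1998). A series expansion for the bivariate normal integral. \emph{Journal of Computational Finance}, 1(4), 5--10.
\end{thebibliography}

\end{document}
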